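\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\fH}{\mathbf{H}}
\newcommand{\fL}{\mathbf{L}}
\newcommand{\kM}{\mathfrak{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Adaptive regression with Brownian path covariate: a proof by expanding the square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bertin and Klutchnikoff proved an oracle-type inequality, and deduced adaptive rates, for the regression of a real response on a Brownian path. We give a short proof of this result, for the same estimator and every $\mathbb{L}^p$ prediction risk with $p\ge2$. Truncation and Talagrand's inequality are replaced by the expansion of a squared norm into two martingales. The argument requires only $2p$ moments of the noise and no positive lower bound on the smoothness. It also shows that the logarithmic loss in the rate can be avoided.
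\end{abstract}

\section{Introduction}

In regression with a functional covariate, local smoothing methods usually converge at logarithmic rates. Much faster rates are possible when the law of the covariate is known and regularity is measured through a chaos expansion. \citet{CT} and \citet{CKM} developed this approach for a Poisson covariate. \citet{BK} studied the model
\[
  Y=m(W)+\varepsilon,
\]
where $W$ is a Brownian path. They estimate each coefficient of the Wiener-It\^o expansion of $m(W)$ by a kernel method and choose the bandwidths by a rule in the style of \citet{GL}. Their main result is an oracle-type inequality for this estimator, which makes it adaptive up to a logarithmic factor (Theorems~3 and~4 of their paper).

The difficulty is to show that the stochastic error of a kernel estimator seldom exceeds the threshold used by the rule. This error is an average of products of two unbounded variables. \citet{BK} split the response into its chaos components and the noise, and truncate both factors at levels tuned to a lower bound on the smoothness. They control three remainders separately, write the fourth term as the supremum of an empirical process, apply Talagrand's inequality in the form of \citet{Bousquet}, and integrate the tail. We know of no other proof of their theorem. Related results rest on comparable tools: \citet{LM} use a Talagrand-type inequality for densities, and \citet{Baraud} handles noise with finitely many moments through a moment inequality for empirical processes.

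None of these steps is needed. The stochastic error is the mean of $n$ independent centered vectors $X_i$ in a Hilbert space. With bandwidth $h$ in dimension $\ell$, put $D=h^{-\ell}$. Then $\|X_i\|^2$ is of order at most $D$, whereas $\ip{X_i}{X_j}$ is of order at most $\sqrt D$ for $i\neq j$. Expanding $\|\sum_iX_i\|^2$ therefore shows directly that it stays close to its expectation. Apart from standard real analysis, the only results we quote to prove the theorem are It\^o's isometry and hypercontractivity, which the original proof also uses.

The ingredients are classical. The martingale expansion of the integrated squared error of a kernel estimator appears in \citet{Hall}. \citet{HM} control the same squared norm for kernel selection under an exponential moment condition. Bounding a quadratic form by two successive applications of a martingale inequality is a standard device; see for instance \citet[Proposition~4.1]{XZW}. The bandwidth-free bound on projections and the deterministic analysis of the selection rule follow \citet{GL} and \citet{LM}. Our contribution is to observe that these elementary facts suffice for the whole theorem.

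Sections~\ref{sec:2} and~\ref{sec:3} recall the model and the estimator. The results are stated in Section~\ref{sec:4} and proved in Section~\ref{sec:5}. The separate, non-adaptive bound of \citet[Theorem~1]{BK} for infinite expansions is not revisited here.

\section{Statistical framework}\label{sec:2}

\subsection{Model}

Put $\Delta_\ell=[0,1]^\ell$. The norm and inner product of $\fL^2(\Delta_\ell)$ are written $\|\cdot\|$ and $\ip{\cdot}{\cdot}$. A subscript always indicates a moment: $\|U\|_q=(\e|U|^q)^{1/q}$ for a real random variable, and $\|X\|_q=(\e\|X\|^q)^{1/q}$ for a random vector.

The covariate $W$ is a standard Brownian motion on $[0,1]$. The noise $\varepsilon$ is centered and independent of $W$, and $\mu_q=\|\varepsilon\|_q$. Fix an integer $L\geq1$ and numbers $M>0$ and $A\ge0$. Throughout the paper,
\begin{equation}\label{eq:model}
  m(W)=a+\sum_{\ell=1}^L\frac1{\ell!}I_\ell(f_\ell)(W),
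  \qquad |a|\le A,\qquad \|f_\ell\|^2\le M^2\ell!,
\end{equation}
where $I_\ell$ is the multiple Wiener-It\^o integral and $f_\ell\in\fL^2(\Delta_\ell)$ is symmetric. The role of $A$ is explained in Remark~\ref{rem:intercept}.

\begin{definition}
Let $s,\Lambda>0$ and let $r$ be the largest integer strictly below $s$. The ball $\cH_\ell(s,\Lambda)$ consists of the symmetric functions $f$ of class $C^r$ on $\Delta_\ell$ such that
\[
  \sum_{|\alpha|=r}|\partial^\alpha f(x)-\partial^\alpha f(y)|\le\Lambda|x-y|^{s-r},
  \qquad x,y\in\Delta_\ell.
\]
For vectors $s,\Lambda\in(0,\infty)^L$, the class $\kM(s,\Lambda)$ consists of the mappings \eqref{eq:model} with $f_\ell\in\cH_\ell(s_\ell,\Lambda_\ell)$ for every $\ell$.
\end{definition}

\subsection{Minimax and adaptive framework}

We observe $n$ independent copies $(Y_i,W_i)$ of $(Y,W)$, which are also independent of $(Y,W)$. For $p\ge2$, the risk of an estimator $\tilde m$ and its maximal risk over a class $\kM$ are
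\[
  R_p(\tilde m,m)=\|\tilde m(W)-m(W)\|_p,
  \qquad
  R_p(\tilde m,\kM)=\sup_{m\in\kM}R_p(\tilde m,m).
\]
The benchmark over $\kM(s,\Lambda)$ is the rate
\[
  \phi_n(s,\Lambda)=\max_{1\le\ell\le L}\Lambda_\ell^{\ell/(2s_\ell+\ell)}\,n^{-s_\ell/(2s_\ell+\ell)}.
\]
The aim is to attain it, or nearly so, without knowing $s$ and $\Lambda$.

\section{Estimator construction}\label{sec:3}

\subsection{Classical properties of the chaos}

For $g\in\fL^2(\Delta_\ell)$, the integral $I_\ell(g)$ is that of the symmetrization of $g$, whose norm is at most $\|g\|$. We use two facts \citep[Chapter~2]{NP}. The first is It\^o's isometry: integrals of different orders are centered and orthogonal, and for symmetric $f$,
\begin{equation}\label{eq:iso}
  \e\big(I_\ell(f)I_\ell(g)\big)=\ell!\,\ip fg.
\end{equation}
The second is hypercontractivity: for $q\ge2$,
\begin{equation}\label{eq:hyper}
  \|I_\ell(g)\|_q\le(q-1)^{\ell/2}\|I_\ell(g)\|_2\le(q^\ell\,\ell!)^{1/2}\|g\|.
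\end{equation}

\subsection{A simple family of estimators}

Fix $s^*>0$. Let $\kk$ be a square integrable function vanishing outside $[0,1]$, with $\int\kk=1$ and $\int x^j\kk(x)\,\D x=0$ for all integers $1\le j<s^*$. Let $\varsigma=-1$ on $[0,1/2]$ and $\varsigma=1$ on $(1/2,1]$. For $t,u\in\Delta_\ell$ and $0<h\le1/2$, the kernel and the estimator of \citet{BK} are
\begin{align*}
  K_h^{(\ell)}(t,u)&=h^{-\ell}\prod_{j=1}^\ell\kk\Big(\varsigma(t_j)\frac{t_j-u_j}{h}\Big),\\
  \hat f_h^{(\ell)}(t)&=\frac1n\sum_{i=1}^nY_i\,I_\ell\big(K_h^{(\ell)}(t,\cdot)\big)(W_i).
\end{align*}
Let $\bar Y_n$ be the mean of the responses. Each $\boldsymbol h=(h_1,\dots,h_L)$ gives an estimator
\[
  \hat m_{\boldsymbol h}(W)=\bar Y_n+\sum_{\ell=1}^L\frac1{\ell!}I_\ell\big(\hat f^{(\ell)}_{h_\ell}\big)(W).
\]

\subsection{Selection procedure}

Fix $s_*\ge0$ and consider the grids
\[
  \fH_\ell=\{e^{-k}:k=1,2,\dots\}\cap\big[n^{-1/(2s_*+\ell)},(\log n)^{-1}\big].
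\]
The procedure is defined as soon as they are nonempty, which we assume. Then
\begin{equation}\label{eq:grid}
  1\le\#\fH_\ell\le\log n
  \qquad\text{and}\qquad
  h^{-\ell}\le n\quad\text{for }h\in\fH_\ell.
\end{equation}
Given a majorant $M(\ell,h)$, put
\[
  B(\ell,h)=\max_{h'\in\fH_\ell}\Big\{\|\hat f^{(\ell)}_{h'}-\hat f^{(\ell)}_{h\vee h'}\|-M(\ell,h')-M(\ell,h\vee h')\Big\}_+.
\]
Let $\hat h_\ell$ minimize $B(\ell,h)+M(\ell,h)$ over $\fH_\ell$, and let $\hat m_L=\hat m_{(\hat h_1,\dots,\hat h_L)}$.

We treat two majorants at once. The first is
\begin{equation}\label{eq:M1}
  M(\ell,h)=\frac{\nu(\ell)\big(1+4\sqrt{\log(1/h^\ell)}\big)}{\sqrt{nh^\ell}},
  \qquad \nu(\ell)>0.
\end{equation}
The estimator of \citet{BK} corresponds to \eqref{eq:M1} with $s_*>0$ and a particular constant $\nu(\ell)$, whose value will not matter. The second has no logarithm:
\begin{equation}\label{eq:M2}
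  M(\ell,h)=\frac{\nu(\ell)}{\sqrt{nh^\ell}},\qquad \nu(\ell)\ge\sigma_{\ell,2}.
\end{equation}
Here, for $q\ge2$,
\[
  \sigma_{\ell,q}=2y_q\,(8q)^{\ell/2}\sqrt{\ell!}\,\|\kk\|^\ell,
  \qquad
  y_q=A+\mu_q+M\sum_{k=1}^L(2q)^{k/2}.
\]
Neither majorant depends on $p$. The second requires known bounds on $A$, $M$ and $\mu_2$.

\section{Main results}\label{sec:4}

We begin with the oracle-type inequality.

\begin{theorem}\label{thm:oracle}
Let $p\ge2$ and $\mu_{2p}<\infty$. For either majorant and every $m$ satisfying \eqref{eq:model},
\[
  R_p(\hat m_L,m)\le\Upsilon_1\sum_{\ell=1}^L\min_{h\in\fH_\ell}
  \bigg[\max_{\substack{h'\in\fH_\ell\\h'\le h}}\|\e\hat f^{(\ell)}_{h'}-f_\ell\|+M(\ell,h)\bigg]
  +\Upsilon_2\frac{(\log n)^{1/p}}{\sqrt n},
\]
where $\Upsilon_1=5e^{p/2}$ and $\Upsilon_2$ depends only on $p$, $L$, $M$, $A$, $\mu_{2p}$, $\|\kk\|$ and $\nu$.
\end{theorem}

Adaptation follows by balancing the two terms in the bracket.

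\begin{theorem}\label{thm:adapt}
Let $p\ge2$ and $\mu_{2p}<\infty$. Put $n'=n/\log n$ for the majorant \eqref{eq:M1} and $n'=n$ for the majorant \eqref{eq:M2}. For all $s\in(s_*,s^*)^L$ and $\Lambda\in(0,\infty)^L$,
\[
  \limsup_{n\to\infty}\ \phi_{n'}^{-1}(s,\Lambda)\,R_p\big(\hat m_L,\kM(s,\Lambda)\big)\le\kappa,
\]
where $\kappa$ depends only on $p$, $L$, $\|\kk\|$ and $\nu$.
\end{theorem}

With the majorant \eqref{eq:M1}, these statements give Theorems~3 and~4 of \citet{BK}. Those theorems assume that $s_*>0$ and that all moments of $\varepsilon$ are finite, and they have the larger remainder $(\log n/n)^{1/2}$. With the majorant \eqref{eq:M2} and $s_*=0$, a single estimator attains $\phi_n(s,\Lambda)$ for every $s\in(0,s^*)^L$.

\begin{remark}
Hypercontractivity applies to $I_\ell(\hat f^{(\ell)}_{\hat h_\ell}-f_\ell)(W)$ conditionally on the sample. It therefore leads to the $p$-th moment of $\|\hat f^{(\ell)}_{\hat h_\ell}-f_\ell\|$. The original proof bounds the second moment of this norm. We bound the $p$-th moment, as is needed when $p>2$.
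\end{remark}

\begin{remark}\label{rem:intercept}
No bound on the intercept is displayed in \citet{BK}, but the constants for their estimator must depend on one. Indeed, if $m\equiv a$, then $\hat f_h^{(1)}=aG_h+G_h'$, where $G_h$ and $G'_h$ do not depend on $a$ and the Gaussian vector $G_h$ is almost surely nonzero. By Fatou's lemma,
\[
  R_2^2(\hat m_L,m)\ge\e\min_{h\in\fH_1}\|aG_h+G_h'\|^2\longrightarrow\infty
  \qquad\text{as }|a|\to\infty.
\]
Uniformity over $a\in\R$ is obtained by a small modification. The pairs $(Y_{2i}-Y_{2i-1},W_{2i})$, $i\le n/2$, follow the same model with mapping $m-a$ and noise $\varepsilon_{2i}-(Y_{2i-1}-a)$. By \eqref{eq:hyper}, the moment of order $2p$ of this noise is bounded in terms of $p$, $L$, $M$ and $\mu_{2p}$. Applying the procedure to these pairs, with $A=0$, and adding $\bar Y_n$ gives the rates of Theorem~\ref{thm:adapt} uniformly in $a$.
\end{remark}

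For completeness we also check that $\phi_n$ is the minimax rate, so that the majorant \eqref{eq:M2} loses nothing. This counterpart of \citet[Theorem~2]{BK} is not used in the proofs of the two theorems above. We state the lower bound for Gaussian noise. Our exponent of $\Lambda_\ell$ is half the one printed there, which does not affect the order in $n$.

\begin{theorem}\label{thm:minimax}
Let $p\ge2$, $s\in(0,s^*)^L$ and $\Lambda\in(0,\infty)^L$. If $\mu_p<\infty$ and $h_\ell=(\Lambda_\ell^2n)^{-1/(2s_\ell+\ell)}$, then
\[
  \limsup_{n\to\infty}\ \phi_n^{-1}(s,\Lambda)\,R_p\big(\hat m_{\boldsymbol h},\kM(s,\Lambda)\big)\le\kappa^*.
\]
If $\varepsilon$ is Gaussian with $\mu_2>0$, then
\[
  \liminf_{n\to\infty}\ \phi_n^{-1}(s,\Lambda)\,\inf_{\tilde m}R_p\big(\tilde m,\kM(s,\Lambda)\big)\ge\kappa_*.
\]
The constants $\kappa_*,\kappa^*\in(0,\infty)$ do not depend on $s$ or $\Lambda$.
\end{theorem}

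\section{Proofs}\label{sec:5}

When $\ell$ is fixed we drop it from the notation and write $f$, $\hat f_h$, $K_h$, $\fH$, $\hat h$, $B(h)$, $M(h)$ and $\sigma_q$. The stochastic error $\hat f_h-\e\hat f_h$ is the mean of $n$ independent copies of the random function
\[
  X^h(t)=Y I_\ell\big(K_h(t,\cdot)\big)(W)-\e\Big(Y I_\ell\big(K_h(t,\cdot)\big)(W)\Big).
\]
We use three lemmas, proved at the end of the section. The first says that the projections of $X^h$ remain bounded as $h\to0$, although its norm may grow.

\begin{lemma}\label{lem:one}
Let $q\ge2$ and $\mu_q<\infty$. For every $g\in\fL^2(\Delta_\ell)$,
\[
  \|\ip{X^h}{g}\|_q\le\sigma_q\|g\|
  \qquad\text{and}\qquad
  \|X^h\|_q\le\sup_t\|X^h(t)\|_q\le\sigma_qh^{-\ell/2}.
\]
\end{lemma}

The second replaces the truncation and concentration arguments.

\begin{lemma}\label{lem:square}
Let $X_1,\dots,X_n$ be i.i.d.\ centered vectors in a separable Hilbert space. Let $p\ge2$, $\sigma,\tau>0$ and $0<D\le n$. Suppose that
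\[
  \|\ip{X_1}{g}\|_p\le\sigma\|g\|\ \text{ for all }g,
  \qquad \|X_1\|_{2p}\le\sigma\sqrt D,
  \qquad \|X_1\|_2\le\tau\sqrt D.
\]
Then $\bar X=n^{-1}\sum_iX_i$ satisfies
\[
  \Big\|\big\{\|\bar X\|-\tau\sqrt{D/n}\big\}_+\Big\|_p\le\frac{4p\sigma^2}{\tau\sqrt n}.
\]
\end{lemma}

The third is the Marcinkiewicz-Zygmund inequality for martingales, in the form given by \citet{Rio}. We include its short proof.

\begin{lemma}\label{lem:mz}
Let $p\ge2$. If $d_1,\dots,d_n$ are real martingale differences with $\|d_j\|_p\le c$ for all $j$, then $\|\sum_jd_j\|_p\le c\sqrt{pn}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:oracle}}

\paragraph{Decomposition of the risk.}
By \eqref{eq:hyper} we have $\|Y-a\|_p\le y_p$, so Lemma~\ref{lem:mz} gives $\|\bar Y_n-a\|_p\le y_p\sqrt{p/n}$. Apply \eqref{eq:hyper} to the other terms conditionally on the sample, and use $p^\ell/\ell!\le e^p$. For any bandwidths, possibly depending on the sample, this gives
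\begin{equation}\label{eq:risk}
  R_p(\hat m_{\boldsymbol h},m)\le y_p\sqrt{p/n}+e^{p/2}\sum_{\ell=1}^L\big\|\hat f^{(\ell)}_{h_\ell}-f_\ell\big\|_p.
\end{equation}

\paragraph{Study of the selection rule.}
Fix $\ell$ and $h\in\fH$. With $h'$ ranging over $\fH$, put
\[
  b(h)=\max_{h'\le h}\|\e\hat f_{h'}-f\|,
  \qquad
  \rho=\max_{h'}\big\{\|\hat f_{h'}-\e\hat f_{h'}\|-M(h')\big\}_+.
\]
For $h'\le h$ we have $\|\hat f_{h'}-f\|\le b(h)+M(h')+\rho$. The terms of $B(h)$ with $h'>h$ vanish, so $B(h)\le2b(h)+2\rho$. The definitions of $B$ and $\hat h$, together with $B\ge0$, give
\[
  \|\hat f_{\hat h}-\hat f_h\|\le B(h\vee\hat h)+M(h)+M(\hat h)\le2B(h)+2M(h).
\]
Adding the bound on $\|\hat f_h-f\|$, we obtain
\begin{equation}\label{eq:select}
  \|\hat f_{\hat h}-f\|\le5b(h)+3M(h)+5\rho.
\end{equation}

\paragraph{Control of $\rho$.}
Let $h\in\fH$ and $D=h^{-\ell}$. Both majorants satisfy
\begin{equation}\label{eq:dominate}
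  \sigma_2\sqrt{D/n}\le M(h)+\frac{c_0}{\sqrt n},
  \qquad c_0=\sigma_2\exp\Big(\frac{\sigma_2^2}{32\,\nu(\ell)^2}\Big).
\end{equation}
For \eqref{eq:M2} this is immediate. For \eqref{eq:M1}, either $4\nu(\ell)\sqrt{\log D}\ge\sigma_2$ and the first term suffices, or else $\sigma_2\sqrt D\le c_0$ and the second does.

By Lemma~\ref{lem:one} and \eqref{eq:grid}, Lemma~\ref{lem:square} applies to $X^h$ with $\sigma=\sigma_{2p}$ and $\tau=\sigma_2$. With \eqref{eq:dominate}, it yields
\[
  \Big\|\big\{\|\hat f_h-\e\hat f_h\|-M(h)\big\}_+\Big\|_p\le\frac{c_1}{\sqrt n},
  \qquad c_1=c_0+\frac{4p\sigma_{2p}^2}{\sigma_2}.
\]
Summing the $p$-th powers over the at most $\log n$ points of $\fH$ gives $\|\rho\|_p\le c_1(\log n)^{1/p}/\sqrt n$. Take $p$-th moments in \eqref{eq:select}, minimize over $h$, and insert the result in \eqref{eq:risk}. The theorem follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:adapt}}

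\paragraph{Study of the bias term.}
Fix $\ell$ and let $r$ be the largest integer strictly below $s_\ell$. For $t,z\in\Delta_\ell$, put $u_j(z)=t_j-h\varsigma(t_j)z_j$. Since $h\le1/2$, the point $u(z)$ lies in $\Delta_\ell$. By \eqref{eq:iso},
\[
  \e\hat f_h(t)=\ip{K_h(t,\cdot)}{f}=\int_{\Delta_\ell}f(u(z))\prod_{j=1}^\ell\kk(z_j)\,\D z.
\]
By the moment conditions on $\kk$, the Taylor polynomial of $f$ of degree $r$ at $t$ contributes exactly $f(t)$. The Taylor remainder is at most $\Lambda_\ell h^r(\sqrt\ell\,h)^{s_\ell-r}$ in absolute value. As $\int|\kk|\le\|\kk\|$, we get
\begin{equation}\label{eq:bias}
  \|\e\hat f_h-f\|\le\sqrt\ell\,\|\kk\|^\ell\Lambda_\ell h^{s_\ell}.
\end{equation}

\paragraph{Upper bound.}
By \eqref{eq:grid}, both majorants satisfy $M(h)\le5\nu(\ell)(n'h^\ell)^{-1/2}$ on $\fH$. Put $\eta=(\Lambda_\ell^2n')^{-1/(2s_\ell+\ell)}$, so that
\[
  \Lambda_\ell\eta^{s_\ell}=(n'\eta^\ell)^{-1/2}\le\phi_{n'}(s,\Lambda).
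\]
Since $s_\ell>s_*$, the grid contains some $h\in[\eta/e,\eta]$ for all large $n$. For this $h$,
\[
  b(h)+M(h)\le\big(\sqrt\ell\,\|\kk\|^\ell+5\nu(\ell)e^{\ell/2}\big)\,\phi_{n'}(s,\Lambda),
\]
uniformly over $\kM(s,\Lambda)$. Now apply Theorem~\ref{thm:oracle}. Its remainder is $o(\phi_{n'}(s,\Lambda))$ because $s_\ell/(2s_\ell+\ell)<1/2$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:minimax}}

\paragraph{Upper bound.}
Lemmas~\ref{lem:one} and~\ref{lem:mz} give $\|\hat f_h(t)-\e\hat f_h(t)\|_p\le\sigma_p\sqrt{p/(nh^\ell)}$ for every $t$. By Jensen's inequality on $\Delta_\ell$, the same bound holds for $\|\hat f_h-\e\hat f_h\|_p$. Combine it with \eqref{eq:bias} and \eqref{eq:risk}.

\paragraph{Lower bound.}
It suffices to treat $p=2$ and each $\ell$ separately. We use Assouad's method \citep[see][Chapter~2]{Tsybakov}. Let $N$ be the integer part of $(\Lambda_\ell^2n)^{1/(2s_\ell+\ell)}$, and let $\delta=c/\sqrt n$ with $0<c\le\mu_2/2$. Fix a smooth $\psi$ with compact support in $(0,1)$ and $\|\psi\|=1$. Put $\psi_j(x)=\sqrt N\psi(Nx-j+1)$ for $1\le j\le N$.

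Attach a sign $\theta_J$ to each of the $d=\binom N\ell$ subsets $J\subset\{1,\dots,N\}$ of size $\ell$, and define the symmetric function
\[
  g_\theta=\delta\sum_{j_1,\dots,j_\ell\text{ distinct}}\theta_{\{j_1,\dots,j_\ell\}}\,\psi_{j_1}\otimes\dots\otimes\psi_{j_\ell}.
\]
The $\psi_j$ have disjoint supports. Hence $m_\theta=I_\ell(g_\theta)/\ell!=\delta\sum_J\theta_JZ_J$, where the variables $Z_J=\prod_{j\in J}I_1(\psi_j)$ are orthonormal. For the same reason, the derivatives of $g_\theta$ of order $k\le r+1$ are $O(\delta N^{\ell/2+k})$. With $C$ depending only on $L$ and $s^*$, it follows that
\begin{align*}
  \sum_{|\alpha|=r}|\partial^\alpha g_\theta(x)-\partial^\alpha g_\theta(y)|
  &\le C\delta N^{\ell/2+r}\min(1,N|x-y|)\\
  &\le Cc\,\Lambda_\ell|x-y|^{s_\ell-r}.
\end{align*}
Also $\|g_\theta\|^2/\ell!=d\delta^2\to0$. Taking $c\le1/C$, we have $m_\theta\in\kM(s,\Lambda)$ for all $\theta$ once $n$ is large.

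Suppose that $\theta$ and $\theta'$ differ only at $J$. The Kullback-Leibler divergence between the two laws of the sample is $2n\delta^2/\mu_2^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(x-\delta)^2+(x+\delta)^2\ge2\delta^2$, the coefficient $\tilde c_J$ of any estimator $\tilde m$ on $Z_J$ satisfies
\[
  \e_\theta(\tilde c_J-\delta\theta_J)^2+\e_{\theta'}(\tilde c_J-\delta\theta'_J)^2\ge\delta^2.
\]
Average over $\theta$, sum over $J$ and use Bessel's inequality:
\[
  \max_\theta R_2^2(\tilde m,m_\theta)\ge\frac{d\delta^2}2\sim\frac{c^2}{2\,\ell!}\,\Lambda_\ell^{2\ell/(2s_\ell+\ell)}n^{-2s_\ell/(2s_\ell+\ell)}.
\]
This is the required bound.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:one}}

By \eqref{eq:model} and \eqref{eq:hyper}, $\|m(W)\|_{2q}+\mu_q\le y_q$. Use the Cauchy-Schwarz inequality for $m(W)$ and independence for $\varepsilon$. For every $v\in\fL^2(\Delta_\ell)$, this gives
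\begin{equation}\label{eq:product}
  \|YI_\ell(v)\|_q\le y_q\|I_\ell(v)\|_{2q}\le y_q(2q)^{\ell/2}\sqrt{\ell!}\,\|v\|.
\end{equation}
Put $K_h^*g(u)=\int K_h(t,u)g(t)\,\D t$. Then
\[
  \int I_\ell\big(K_h(t,\cdot)\big)g(t)\,\D t=I_\ell(K_h^*g).
\]
Indeed, this is clear for kernels that are finite sums of products $v(t)w(u)$, and it extends to all kernels in $\fL^2(\Delta_\ell\times\Delta_\ell)$ by continuity of $I_\ell$.

We have $|K_h(t,u)|\le\Gamma(t-u)$ with $\Gamma(x)=h^{-\ell}\prod_j\big|\kk(|x_j|/h)\big|$. Young's convolution inequality and a change of variables give
\[
  \|K_h^*g\|\le(2\|\kk\|)^\ell\|g\|,
  \qquad
  \|K_h(t,\cdot)\|\le(2\|\kk\|)^\ell h^{-\ell/2}.
\]
Apply \eqref{eq:product} to $v=K_h^*g$ and to $v=K_h(t,\cdot)$. Centering costs at most a factor $2$, which proves the bounds on $\ip{X^h}{g}$ and $X^h(t)$. Finally, $\e\|X^h\|^q\le\int\e|X^h(t)|^q\,\D t$ by Jensen's inequality.\hfill$\square$

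\subsection{Proof of Lemma~\ref{lem:square}}

Put $S_j=X_1+\dots+X_j$ and expand the square:
\[
  Q:=\|S_n\|^2-n\e\|X_1\|^2
  =\sum_{j=1}^n\big(\|X_j\|^2-\e\|X_j\|^2\big)+2\sum_{j=2}^n\ip{S_{j-1}}{X_j}.
\]
Both sums are sums of martingale differences. The terms of the first have $\mathbb L^p$ norm at most $2\sigma^2D$. For the second, Lemma~\ref{lem:mz} gives $\|\ip{S_{j-1}}{g}\|_p\le\sigma\sqrt{pn}\,\|g\|$ for each fixed $g$. Since $X_j$ is independent of $S_{j-1}$, conditioning on $X_j$ yields
\[
  \|\ip{S_{j-1}}{X_j}\|_p\le\sigma\sqrt{pn}\,\|X_j\|_p\le\sigma^2\sqrt{pnD}.
\]
Apply Lemma~\ref{lem:mz} to both sums and use $D\le n$:
\[
  \|Q\|_p\le2\sigma^2D\sqrt{pn}+2p\sigma^2n\sqrt D\le4p\sigma^2n\sqrt D.
\]
Let $T=\tau\sqrt{nD}$. Then $T^2\ge n\e\|X_1\|^2$, so
\[
  \{\|S_n\|-T\}_+=\frac{\{\|S_n\|^2-T^2\}_+}{\|S_n\|+T}\le\frac{|Q|}{T}.
\]
Take $\mathbb L^p$ norms and divide by $n$.\hfill$\square$

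\subsection{Proof of Lemma~\ref{lem:mz}}

By induction, it suffices to prove that
\[
  \|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2
\]
whenever $U,V\in\mathbb L^p$ and $\e(V\mid U)=0$. We may assume $\|U\|_p>0$. The function $F(x)=\e|U+xV|^p$ is of class $C^2$, and $F(x)\ge F(0)>0$ by the conditional Jensen inequality. Thus $\varphi=F^{2/p}$ satisfies $\varphi'(0)=0$. Since $2/p\le1$, differentiation and H\"older's inequality give
\[
  \varphi''(x)\le2(p-1)F(x)^{2/p-1}\,\e\big(|U+xV|^{p-2}V^2\big)\le2(p-1)\|V\|_p^2.
\]
Hence $\varphi(1)\le\varphi(0)+(p-1)\|V\|_p^2$.\hfill$\square$

\end{document}
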